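# Floor-ReLU Networks of Fixed Size Nearly Memorize a Set If and Only If It Is a Sidon Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the data sets on which Floor-ReLU networks of a given width and depth can fit arbitrary labels. For a finite set $X\subseteq\mathbb R^d\setminus\{0\}$, let $\kappa(X)$ be the least $k$ such that every $T\subseteq X$ contains at least $|T|/k$ points with distinct subset sums. If $\kappa(X)\le N^L$, then networks with width $2N$ and depth $\mathcal O(L)$ fit any binary labels on $X$ with error probability at most $N^{-L}$, under any given distribution. Conversely, if networks with width $N$, depth $L$ and unrestricted real weights shatter $X$, or merely always reach error $1/4$, then $\kappa(X)\le N^{\mathcal O(L)}$. The optimal depth is therefore of order $1+\log\kappa(X)/\log N$ for every data set, whatever its cardinality, dimension and separation. In particular, a fixed size suffices on an infinite set exactly when it is a Sidon set in the sense of harmonic analysis. We also obtain two-sided bounds on the empirical Rademacher complexity, and we show that a small error must be allowed.

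## 1 Introduction

Shen, Yang and Zhang (2021) introduced Floor-ReLU networks, in which each hidden neuron applies either $\lfloor t\rfloor$ or $\sigma(t)=\max\{0,t\}$ to an affine function of the preceding layer. Their root-exponential approximation rate rests on a memorization result: width $2N+2$ and depth $7L-2$ suffice to fit arbitrary bits at the points $1,2,\dots,N^L$. They deduce an exponential lower bound on the VC-dimension and leave the analysis of generalization open.

The VC-dimension is in fact infinite, since the two-neuron network $\lfloor ux\rfloor-\lfloor ux-\frac12\rfloor$ reads the binary digits of $u$ at $x=1,2,4,8,\dots$. Thus the cost of memorization depends on where the points are. This suggests the following question: *on which point sets can Floor-ReLU networks with width $N$ and depth $L$ fit arbitrary labels?*

The answer is arithmetic. A finite set in $\mathbb R^d$ is *dissociated* (or quasi-independent) if its subsets have distinct sums. Let $q(T)$ be the largest size of a dissociated subset of $T$. For a finite set $X\subseteq\mathbb R^d\setminus\{0\}$, put
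$$\kappa(X)=\max_{\emptyset\ne T\subseteq X}\frac{|T|}{q(T)},\qquad \kappa(\emptyset)=1 .$$
Excluding the origin is harmless, since the data can be translated.

A network $\phi$ labels $x$ by $\operatorname{sgn}\phi(x)$, which is $1$ if $\phi(x)>0$ and $-1$ otherwise. A class of networks *shatters* $X$ if it produces every labeling of $X$. Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 1.1.** *Let $N\ge2$ and $L\ge1$ be integers, and let $X\subseteq\mathbb R^d\setminus\{0\}$ be finite with $\kappa(X)\le N^L$. For any probability measure $\mu$ on $X$ and any $y:X\to\{\pm1\}$, there is a Floor-ReLU network $\phi$ with width $2N$ and depth $CL$ such that*
$$\mu\{x:\phi(x)\ne y(x)\}\le N^{-L}.$$

**Theorem 1.2.** *If Floor-ReLU networks with width $N\ge2$ and depth $L\ge 1$ shatter a finite set $X\subseteq\mathbb R^d\setminus\{0\}$, then $\kappa(X)\le N^{CL}$. This holds for arbitrary real weights, even with skip connections.*

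Say that a class of networks *$\varepsilon$-memorizes* a set $X$ if, for every finitely supported probability measure $\mu$ on $X$ and every labeling $y$, it contains a network with $\mu\{\operatorname{sgn}\phi\ne y\}\le\varepsilon$. The two theorems determine the cost of this task for every $X$.

**Corollary 1.3.** *Let $0<\varepsilon<1/2$ and $N\ge4$. The least depth $L\ge1$ at which Floor-ReLU networks with width $N$ $\varepsilon$-memorize a finite set $X\subseteq\mathbb R^d\setminus\{0\}$ is*
$$\Theta\Big(1+\frac{\log\kappa(X)}{\log N}\Big),$$
*with implied constants depending only on $\varepsilon$.*

A subset $X$ of the discrete group $\mathbb R^d$ is a *Sidon set* if there is $\gamma>0$ such that all finitely supported complex coefficients satisfy
$$\sup_{u\in\mathbb R^d}\Big|\sum_{x\in X}c_xe^{2\pi i\,u\cdot x}\Big|\ge\gamma\sum_{x\in X}|c_x| .\tag{1}$$

**Corollary 1.4.** *Let $0<\varepsilon<1/2$. A set $X\subseteq\mathbb R^d\setminus\{0\}$ is $\varepsilon$-memorized by Floor-ReLU networks of some fixed width and depth if and only if it is a Sidon set. In that case width $4$ suffices.*

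We can also describe networks that are too small to memorize $X$. Their empirical Rademacher complexity is
$$\mathcal R_{N,L}(X)=\mathbb E_y\max_\phi\frac1{|X|}\sum_{x\in X}y(x)\operatorname{sgn}\phi(x),$$
where $y$ is a uniformly random labeling and $\phi$ has width $N$ and depth $L$. Let $\rho_k(X)$ be the largest fraction $|Y|/|X|$ over subsets $Y\subseteq X$ with $\kappa(Y)\le k$.

**Corollary 1.5.** *For all $N\ge2$, $L\ge1$ and all nonempty finite $X\subseteq\mathbb R^d\setminus\{0\}$,*
$$\mathcal R_{2N,CL}(X)\ge\rho_{N^L}(X)-2N^{-L}\qquad\text{and}\qquad\mathcal R_{N,L}(X)\le\rho_{N^{CL}}(X)+N^{-L}.$$

Each theorem has to overcome one main difficulty. First, inequality (1) only provides a classifier with correlation $\gamma$, so a plain majority vote uses about $\gamma^{-2}$ neurons. Theorem 1.1 reaches logarithmic size by using ReLU neurons to destroy the additive relations among the data. Second, a network may shatter a set with no margin, and its later layers may amplify arbitrarily small quantities. A covering argument at a fixed precision therefore does not prove Theorem 1.2. We use the weak polynomial Freiman–Ruzsa theorem to obtain an exact low-dimensional description.

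Section 2 discusses the scope of these results and the literature. Section 3 proves Theorem 1.1 from Proposition 3.2, which is proved in Section 4. Section 5 contains the lower bounds and the proofs of the corollaries, and Section 6 concludes.

## 2 Discussion

### 2.1 Application scope in machine learning

The empirical Rademacher complexity controls the gap between training error and test error (Bartlett and Mendelson, 2002). By Corollary 1.5, it is small for Floor-ReLU networks precisely when most of the sample is rich in additive relations, on the scale $N^{\Theta(L)}$.

A sample from a distribution without atoms is almost surely dissociated, so a constant size already fits most random labels on it. Quantized inputs behave differently. If $q$ points of $\{1,\dots,2^b\}^d$ are dissociated, then $2^q\le(q2^b+1)^d$. Theorem 1.2 therefore bounds the VC-dimension on this domain by $N^{CL}d(b+\log 2d)$, with no restriction on the weights.

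Our results concern the existence of weights in exact arithmetic. We make no claim about training, and the constants are large and not optimized.

### 2.2 Network size in terms of $\kappa(X)$ versus $|X|$

Since $\kappa(X)\le|X|$, Theorem 1.1 with $N^L>|X|$ fits any $n$ labeled points exactly with $\mathcal O(\log n)$ neurons. The theorem gives more when $\kappa(X)$ is small. For example, let
$$X=\{a(m+1)^i:1\le a\le m,\ 1\le i\le n/m\},\qquad m\ge2,\quad m\mid n .$$
This set is a union of $m$ dissociated sets and contains a dilate of $\{1,\dots,m\}$. Hence $m/(C\log m)\le\kappa(X)\le m$, and the optimal depth at width $4$ is $\Theta(\log m)$ for every $n$.

The error allowed in Theorem 1.1 cannot be removed.

**Proposition 2.1.** *For any $N$ and $L$, some finite set $X\subseteq\mathbb R\setminus\{0\}$ with $\kappa(X)\le2$ is not shattered by Floor-ReLU networks with width $N$ and depth $L$.*

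### 2.3 Discussion on the literature

**Memorization.** For ReLU networks, the cost of memorizing $n$ separated points is essentially understood in the worst case (Park et al., 2021; Vardi et al., 2022; Yang and Yang, 2026). Dirksen et al. (2023) give upper bounds adapted to the geometry of two given classes. For Floor-ReLU networks, the closest result we know is the bit extraction on consecutive integers by Shen et al. (2021). We know of no earlier matching bounds for each individual point set.

**Periodic activations.** It is classical that periodic activations can produce infinite VC-dimension (Sontag, 1992). Yarotsky (2021) obtains universal networks of fixed size by making the inputs rationally independent with an analytic activation and then applying a periodic one. See Cheng et al. (2026) for recent fixed-size constructions. We borrow the idea of creating independence, but we must create it gradually with piecewise linear operations. In the other direction, Huang and Li (2025) bound the capacity of two-layer networks, including sine networks, on discrete inputs.

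**Sidon sets.** Pisier (1983) proved that a set is Sidon exactly when $\kappa$ is bounded on its finite subsets, and Bourgain (1985) gave another proof. The closest relative of Theorem 1.2 is due to Hare and Ramsey (2016). They show that a set is Sidon if single characters approximate all unimodular functions on it within a fixed distance less than $2$. Theorem 1.2 assumes no margin and allows compositions. Proposition 2.1 is analogous to the fact that a finite union of $I_0$ sets need not be $I_0$; see Hare and Yang (2019) for background.

**Techniques.** The submodularity of the entropy of sums (Madiman, 2008) and the subset-sum bound (2) below are known. The reweighting and voting in Section 3 come from boosting (Freund and Schapire, 1997). Counting labelings through signs of polynomials follows Goldberg and Jerrum (1995).

## 3 Memorization of finite sets

### 3.1 Notations and tools

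Fix a finite set $X$. We use the following notations.

- Width $N$ and depth $L$ mean at most $L$ hidden layers, each with at most $N$ neurons. The output neuron is affine.
- $\Sigma(T)$ is the set of subset sums of $T$.
- An *encoding* is an injective map $z:X\to(0,\infty)$.
- For $T\subseteq X$, $h_z(T)$ is the Shannon entropy, in bits, of $\sum_{x\in T}\xi_xz(x)$. Here the $\xi_x$ are independent and uniform on $\{0,1\}$.
- A set $E\subseteq X$ is *$\delta$-rich* for $z$ if $h_z(T)\ge\delta|T|$ for all $T\subseteq E$.
- For weights $w:X\to[0,\infty)$, we write $w(G)=\sum_{x\in G}w(x)$ and
$$\Delta_z(T)=|T|-h_z(T),\qquad\Delta_z(G;w)=\int_0^\infty\Delta_z(G\cap\{w>t\})\,dt .$$
- An *arc set* of $z$ is a set $S\subseteq X$ with
$$1_S=\lfloor uz+\theta\rfloor-\lfloor uz+\theta-a\rfloor\qquad(u,\theta\in\mathbb R,\ 0\le a\le1).$$
Since $X$ is finite, these are exactly the sets on which $uz \bmod 1$ lies in a given arc of the circle.
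- A *cut* along an arc set $S$ multiplies $z$ on $S$ by a number $\tau>1$ outside the field $\mathbb Q(z(X))$, and leaves $z$ unchanged off $S$.

We rely on five published results.

- **(P)** (Pisier, 1983; Bourgain, 1985.) A subset of $\mathbb R^d\setminus\{0\}$ is Sidon if and only if $\kappa$ is bounded on its finite subsets.
- **(S)** (Sauer–Shelah lemma.) Let $0<q\le M$. A family of subsets of an $M$-point set that shatters no set of more than $q$ points has at most $(eM/q)^q$ members.
- **(L)** (Lovász, 1983.) If $\lambda$ is submodular on the subsets of $X$ and $\lambda(\emptyset)=\lambda(X)=0$, then $f\mapsto\int_{\mathbb R}\lambda(\{f>t\})\,dt$ is convex on $\mathbb R^X$.
- **(F)** (Gowers, Green, Manners and Tao, 2025, Theorem 1.3.) If $A\subseteq\mathbb Z^M$ is finite and $|A+A|\le K|A|$, then some $A'\subseteq A$ with $|A'|\ge K^{-C}|A|$ has affine dimension at most $C\log K$.
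- **(W)** (Warren, 1968; Goldberg and Jerrum, 1995.) Any $m\ge P$ real polynomials of degree at most $\ell$ in $P$ variables take at most $(8e\ell m/P)^P$ sign vectors in $\{-1,0,1\}^m$.

By (P), there is one constant $\gamma\in(0,1]$ such that (1) holds for every finite $Z\subseteq\mathbb R\setminus\{0\}$ with $\kappa(Z)\le64$. Otherwise, rescale a sequence of counterexamples so that their rational spans form a direct sum; their union contradicts (P). We fix this $\gamma$ from now on.

We also need the bound
$$|\Sigma(T)|\le\big(e|T|/q(T)\big)^{q(T)}.\tag{2}$$
To prove it, give the points of $T$ the weights $1,2,4,\dots$, and represent each sum by its lightest subset. Suppose these representatives shatter a set $T'$ that is not dissociated. Then $T'$ has disjoint subsets $A,B$ with equal sums and with $A$ heavier than $B$. A representative $F$ with $F\cap T'=A$ could be replaced by the lighter set $(F\setminus A)\cup B$, a contradiction. Now (2) follows from (S).

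**Lemma 3.1.** *Let $z$ be an encoding.*

1. *The function $h_z$ is monotone and submodular, and $h_z(T)=|T|$ whenever $z(T)$ is dissociated.*
2. *A cut along $S$ gives an encoding $z'$ with $h_{z'}(T)=h_z(T\cap S)+h_z(T\setminus S)\ge h_z(T)$. In particular, cuts preserve richness.*
3. *If $E$ is $\frac18$-rich, then $\kappa(z(E))\le64$. For each $f:E\to[-1,1]$, the function $\gamma f$ lies in the closed convex hull of the functions $\cos2\pi(uz+\theta)$ on $E$. It also lies in the convex hull of the functions $2\cdot1_S-1$ on $E$, where $S$ ranges over arc sets.*
4. *For any weights $w$, every $G\subseteq X$ contains a $\frac12$-rich set $E$ with $w(G\setminus E)\le2\Delta_z(G;w)$.*

*Proof.* (1) For $x\notin T$, the increment $h_z(T\cup\{x\})-h_z(T)$ is the mutual information between $\xi_x$ and the random sum over $T\cup\{x\}$. It lies in $[0,1]$, and by data processing it does not increase when $T$ grows. If $z(T)$ is dissociated, the sum over $T$ is uniform on $2^{|T|}$ values.

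(2) The numbers $1$ and $\tau$ are linearly independent over $\mathbb Q(z(X))$. Hence $z'$ is injective, and the new sum over $T$ determines the two independent old sums over $T\cap S$ and $T\setminus S$.

(3) For nonempty $T\subseteq E$, put $s=|T|/q(z(T))$. Richness and (2) give $s\le8\log_2(es)$, so $s\le64$. Thus (1) holds on $z(E)$, and every real vector $c$ satisfies
$$\sup_{u,\theta}\sum_{x\in E}c_x\cos2\pi(uz(x)+\theta)\ge\gamma\sum_{x\in E}|c_x|\ge\sum_{x\in E}c_x\gamma f(x).$$
The separation theorem gives the claim about cosines. Each such cosine $g$ equals $\frac12\int_{-1}^1(2\cdot1_{\{g>t\}}-1)\,dt$, and its level sets are arc sets. There are only finitely many arc sets, so the last claim follows.

(4) List $G$ as $x_1,x_2,\dots$ in order of nonincreasing weight, and put
$$m_i=h_z(\{x_1,\dots,x_i\})-h_z(\{x_1,\dots,x_{i-1}\}).$$
Then $\Delta_z(G;w)=\sum_iw(x_i)(1-m_i)$, so $E=\{x_i:m_i\ge\frac12\}$ satisfies the weight bound. For $T\subseteq E$, submodularity gives $h_z(T)\ge\sum_{x_i\in T}m_i\ge|T|/2$. ∎

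Finally, suppose that $\kappa(z(T))\le k$. Removing a largest dissociated subset $m$ times gives disjoint, possibly empty, sets $F_1,\dots,F_m\subseteq T$ with
$$h_z(F_l)=|F_l|\qquad\text{and}\qquad\sum_{l=1}^m|F_l|\ge(1-e^{-m/k})|T|.\tag{3}$$

### 3.2 Proof of Theorem 1.1

The construction has four steps.

1. Divide almost all of $X$ into $N^{\mathcal O(L)}$ numbered classes, each $\frac12$-rich.
2. Merge the classes repeatedly, so that most points belong to the first class in most rounds.
3. Let one arc set vote in each round, with a bias toward the correct labels on the first class.
4. Implement the cuts and the majority vote by a network.

The main work is the merging. The following proposition, proved in Section 4, says that a bounded number of cuts serves any number of groups at once.

**Proposition 3.2.** *For each $\eta\in(0,1)$ there is an integer $r(\eta)$ with the following property. Let $G_1,G_2,\dots$ be disjoint $\frac18$-rich sets for an encoding $z$, and let $w$ be any weights. After $r(\eta)$ suitable cuts, there are $\frac12$-rich sets $E_i'\subseteq G_i$ with*
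$$\sum_iw(G_i\setminus E_i')\le\eta\sum_iw(G_i).$$

*Proof of Theorem 1.1.* Put $k=N^L\ge2$.

**Step 1: Construct the initial classes.**

Choose an affine function $z_0$, positive on $X$, such that $\sum_xr_xz_0(x)\ne0$ whenever $r\in\{0,\pm1\}^X$ and $\sum_xr_xx\ne0$. This only removes finitely many hyperplanes from a nonempty open set of affine functions. Then $z_0$ is an encoding with $\kappa(z_0(X))\le k$. Write $h=h_{z_0}$.

Assign each point independently and uniformly to one of $k^9$ sets $X_i$, and put $p=k^{-9}$. Fix $T\subseteq X$, let $R=T\cap X_1$, and take $F_1,\dots,F_m$ from (3) with $m=3k^2$. Submodularity gives $h(R)\ge\sum_{x\in R}\big(h(R)-h(R\setminus\{x\})\big)$. Using independence, monotonicity and submodularity again,
$$\mathbb E\,h(R)\ge p\sum_{x\in T}\mathbb E\big[h(R\cup\{x\})-h(R)\big]\ge p\sum_{l=1}^m\mathbb E\big[h(R\cup F_l)-h(R)\big]\ge p\,(1-e^{-3k}-mp)|T|.$$
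The last step uses $h(R\cup F_l)\ge|F_l|$ and $\mathbb E\,h(R)\le p|T|$. Therefore
$$\mathbb E\sum_i\Delta_{z_0}(T\cap X_i)\le(e^{-3k}+3k^{-7})|T|\le\frac{|T|}{6k}.$$

Take $T=\{x:\mu(x)>t\}$ and integrate over $t>0$. It follows that some partition satisfies $\sum_i\Delta_{z_0}(X_i;\mu)\le1/(6k)$. Lemma 3.1(4) now gives disjoint $\frac12$-rich classes $E_1,\dots,E_{k^9}$ whose union $X'$ has measure at least $1-1/(3k)$. Classes with larger indices are empty.

**Step 2: Merge the classes.**

Set $\eta=2^{-32/\gamma}$ and $n=\lceil80\gamma^{-2}\log_2k\rceil$. We run $n$ rounds, in each of which every point of $X'$ either succeeds or fails. Let $\nu_t(x)$ be the number of failures of $x$ in the first $t$ rounds.

In round $t$, form the groups $G_i=E_{4i-3}\cup\dots\cup E_{4i}$. They are $\frac18$-rich by monotonicity. Apply Proposition 3.2 with the weights $w=\mu\,\eta^{-\nu_{t-1}}$, and call the new encoding $z_t$. The points of $E_i'$ *succeed* and form the new class $2i-1$. The remaining points of the old class $j$ *fail* and form the new class $2j$. All new classes are $\frac12$-rich for $z_t$.

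The failing points carry at most an $\eta$-fraction of the weight. Hence $\sum_{x\in X'}\mu(x)\eta^{-\nu_t(x)}$ at most doubles in each round. Call $x\in X'$ *good* if $\nu_n(x)\le\gamma n/16$. The other points of $X'$ have measure at most $2^n\eta^{\gamma n/16}=2^{-n}$.

Give a point in class $j$ the level $\lceil\log_2j\rceil$. Its initial level is at most $10\log_2k$. A failure raises the level by one. A success either puts the point in class $1$ or lowers its level. Hence, for a good point $x$, the number of rounds that end with $x$ outside class $1$ is at most
$$10\log_2k+2\nu_n(x)\le\gamma n/4.\tag{4}$$

**Step 3: Take a majority vote.**

By Lemma 3.1(3), there are independent random arc sets $S_t$ of $z_t$ such that $\mathbb E[2\cdot1_{S_t}-1]=\gamma y$ on the first class after round $t$. Let $v=\sum_{t=1}^n1_{S_t}$. For a good point $x$, (4) gives
$$\mathbb E\big[y(x)(2v(x)-n)\big]\ge\gamma n-2\cdot\gamma n/4=\gamma n/2 .$$
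By Hoeffding's inequality, $\operatorname{sgn}(2v(x)-n)\ne y(x)$ with probability at most $e^{-\gamma^2n/8}\le k^{-10}$. We can therefore fix the sets $S_t$ so that the measure of the mislabeled points is at most
$$\frac1{3k}+2^{-n}+k^{-10}\le\frac1k .$$

**Step 4: Build the network.**

Starting from $(z_0(x),0)$, the cuts and votes form a sequence of $n(r(\eta)+1)\le CL\log_2N$ operations
$$(z,v)\mapsto(\tau^sz,\ v+\beta s),\qquad s=\lfloor uz+\theta\rfloor-\lfloor uz+\theta-a\rfloor\in\{0,1\}.$$
A cut has $\beta=0$, and a vote has $\tau=\beta=1$. We implement $b\le\lfloor\log_2N\rfloor$ consecutive operations with two hidden layers.

For a binary word $\omega$ of length $j\le b$, put $\tau_\omega=\prod_{i\le j}\tau_i^{\omega_i}$ and $\beta_\omega=\sum_{i\le j}\beta_i\omega_i$. If $j<b$, let $s_\omega$ be the bit that operation $j+1$ produces on the input $\tau_\omega z$. The first layer computes all $s_\omega$ with $2(2^b-1)$ Floor neurons. It also carries $z,v\ge0$ with two ReLU neurons.

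For $\omega\in\{0,1\}^b$, the integer
$$e_\omega=\sum_{j=1}^b|\omega_j-s_{\omega_1\dots\omega_{j-1}}|$$
is an affine function of these bits. It vanishes exactly when $\omega$ is the true sequence of outcomes. Since $X$ is finite, for large $B$ the new state is
$$\Big(\sum_\omega\sigma(\tau_\omega z-Be_\omega),\ \sum_\omega\sigma(v+\beta_\omega-Be_\omega)\Big).$$
Each of the two layers has $2^{b+1}\le2N$ neurons.

One final layer computes
$$\phi=2\sigma\big(v-\lfloor n/2\rfloor\big)-2\sigma\big(v-\lfloor n/2\rfloor-1\big)-1=\operatorname{sgn}(2v-n).$$
The total depth is at most $CL$. ∎

## 4 Proof of Proposition 3.2

By Lemma 3.1(2), a cut along $S$ increases $h_z(T)$ by
$$\lambda_T(S)=h_z(T\cap S)+h_z(T\setminus S)-h_z(T).$$
This formula makes sense for every $S\subseteq X$. We will show that, on rich sets, a single arc set gains a constant fraction of what arbitrary sets could gain. To this end, define
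$$V_T(f)=\int_{\mathbb R}\lambda_T(\{f>t\})\,dt,\qquad g_T(u)=V_T(\cos2\pi uz)+V_T(\sin2\pi uz).$$

The first lemma says that an average frequency is as good as the best one, up to a constant.

**Lemma 4.1.** *The function $V_T$ is a seminorm that depends only on $f|_T$, and $V_T(1_S)=\lambda_T(S)$. Moreover,*
$$\sup_ug_T(u)\le8\liminf_{R\to\infty}\frac1{2R}\int_{-R}^Rg_T(u)\,du .$$

*Proof.* The function $\lambda_T$ is nonnegative, submodular, invariant under complementation, and zero at $\emptyset$. So $V_T$ is even and positively homogeneous, and it is convex by (L). Hence it is a seminorm. It vanishes on constants, and its other stated properties follow from the definition.

If $|f|\le2$, then $f^2/4=1+\int_{-2}^2\frac t2\,1_{\{f>t\}}\,dt$, so $V_T(f^2/4)\le V_T(f)$. Since $f_1f_2=(f_1+f_2)^2/4-(f_1-f_2)^2/4$, we obtain
$$V_T(f_1f_2)\le2V_T(f_1)+2V_T(f_2)\qquad\text{for }|f_1|,|f_2|\le1 .$$
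The addition formulas for sine and cosine now give
$$g_T(u_0)\le4g_T(u)+4g_T(u_0-u)\qquad\text{for all }u_0,u .$$
Average over $u\in[-R,R]$. As $g_T$ is continuous and bounded, the two averages on the right differ by $o(1)$ when $R\to\infty$. ∎

**Lemma 4.2.** *Let $T_j$ be finitely many $\frac18$-rich sets, let $A_j\subseteq T_j$, and let $c_j\ge0$. Then some arc set $S$ satisfies*
$$\sum_jc_j\lambda_{T_j}(S)\ge\frac\gamma{32}\sum_jc_j\lambda_{T_j}(A_j).$$

*Proof.* For all $u$ and $\theta$, we have $V_{T_j}(\cos2\pi(uz+\theta))\le g_{T_j}(u)$. Applying Lemma 3.1(3) to $1_{A_j}$ therefore gives
$$\gamma\lambda_{T_j}(A_j)\le\sup_ug_{T_j}(u).$$
Let $\lambda^*$ be the maximum of $\sum_jc_j\lambda_{T_j}(S)$ over arc sets $S$. The functions $\cos2\pi uz$ and $\sin2\pi uz$ take values in $[-1,1]$, and their level sets are arc sets. Hence $\sum_jc_jg_{T_j}(u)\le4\lambda^*$ for every $u$. Summing the inequalities of Lemma 4.1 with weights $c_j$ yields $\gamma\sum_jc_j\lambda_{T_j}(A_j)\le32\lambda^*$. ∎

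*Proof of Proposition 3.2.* Put $\Omega=\sum_iw(G_i)$ and $\Psi(z)=\sum_i\Delta_z(G_i;w)$. We can write
$$\Psi(z)=\sum_jc_j\Delta_z(T_j),\qquad\sum_jc_j|T_j|=\Omega,$$
where the $T_j$ are the sets $G_i\cap\{w>t\}$. Neither they nor the numbers $c_j\ge0$ depend on $z$. Each $T_j$ remains $\frac18$-rich under all cuts.

Let $m=\lceil64\ln(4/\eta)\rceil$. For $T=T_j$ and the current encoding $z$, take $F_1,\dots,F_m$ from (3) with $k=64$. By submodularity,
$$h_z(T)-h_z(T\setminus F_l)\le h_z(F_1\cup\dots\cup F_l)-h_z(F_1\cup\dots\cup F_{l-1}).$$
The right sides sum to at most $h_z(T)$. Consequently,
$$\sum_{l=1}^m\lambda_T(F_l)\ge\sum_{l=1}^m|F_l|-h_z(T)\ge\Delta_z(T)-\eta|T|/4 .$$

Let $A_j$ be the set $F_l$ with the largest value of $\lambda_{T_j}$, and cut along the arc set supplied by Lemma 4.2. The new encoding $z'$ satisfies
$$\Psi(z')-\frac{\eta\Omega}4\le\Big(1-\frac\gamma{32m}\Big)\Big(\Psi(z)-\frac{\eta\Omega}4\Big).$$
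Initially $\Psi\le\Omega$. After $r(\eta)=\lceil32m\gamma^{-1}\ln(4/\eta)\rceil$ such cuts we have $\Psi\le\eta\Omega/2$. Applying Lemma 3.1(4) to each $G_i$ completes the proof. ∎

## 5 Limits of memorization

### 5.1 Proof of Theorem 1.2

Let $M=|X|$. For positive integers $J$ and $D$, call $X$ *$(J,D)$-flat* if there are a set $F\subseteq[0,1]^X$ with $|F|\le J$ and a subspace $W\subseteq\mathbb R^X$ with $\dim W\le D$ such that:

- $W$ contains the restriction to $X$ of every affine function;
- every such restriction is congruent modulo $\mathbb Z^X$ to an element of $F+(W\cap[-1,1]^X)$.

We first show that sets with small $q(X)$ are flat. We then count the labelings of a flat set.

**Lemma 5.1.** *Every nonempty finite $X\subseteq\mathbb R^d\setminus\{0\}$ is $(2^D,D)$-flat for some $D\le C\sqrt{q(X)M}$.*

*Proof.* Let $\Gamma\subseteq(\mathbb R/\mathbb Z)^X$ be the closed subgroup of all $t$ such that $\sum_xr_xt_x=0$ whenever $r\in\mathbb Z^X$ and $\sum_xr_xx=0$. It contains every linear function on $X$, taken modulo $1$. Put $s=\log_2|\Sigma(X)|\in[1,M]$.

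Let $G$ be a finite subgroup of $\Gamma$, and let $\xi,\xi'$ be independent and uniform on $\{0,1\}^X$. The average of a character over $G$ is $0$ or $1$. Hence
$$\mathbb E_{t\in G}\prod_x\cos^2(\pi t_x)=\mathbb E_{\xi,\xi'}\,\mathbb E_{t\in G}\,e^{2\pi i(\xi-\xi')\cdot t}\ge\mathbb P\Big(\sum_x\xi_xx=\sum_x\xi_x'x\Big)\ge2^{-s}.$$
Represent each $t$ in $[-\frac12,\frac12)^X$, and let $b(t)$ count its coordinates outside $[-\frac16,\frac16)$. The product above is at most $(3/4)^{b(t)}$, and $(3/4)^{5s}\le2^{-s-1}$. Thus $b(t)\le5s$ for at least a $2^{-s-1}$-fraction of $G$.

Divide the cube into $3^M$ half-open boxes of side $\frac13$. The number of boxes with $b\le5s$ is
$$\sum_{b\le5s}\binom Mb2^b\le(M/s)^{5s}(1+2s/M)^M\le(M/s)^{5s}e^{2s}.$$
So one box contains a set $A\subseteq G$ with $|A|\ge|G|/K$, where $K=(2M/s)^{5s}$. By (2) and the inequality $\log_2(et)\le Ct^{1/4}$ for $t\ge1$,
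$$\log_2K\le CM(s/M)^{3/4}\le CM\big(q(X)/M\big)^{9/16}\le C\sqrt{q(X)M}.\tag{5}$$

Regard $A$ as a set of rational vectors. Its sumset lies in a box of side $\frac23$, so reduction modulo $1$ maps it injectively into $G$. Therefore $|A+A|\le K|A|$. After clearing denominators, (F) gives $A'\subseteq A$ with $|A'|\ge K^{-C}|G|$ such that $A'-A'$ spans a subspace $W_G$ of dimension at most $C\log K$.

We now use Ruzsa's covering argument. Choose a maximal set $F_G\subseteq G$ for which the translates $f+A'$, $f\in F_G$, are disjoint in $G$. Then $|F_G|\le K^C$ and, modulo $1$,
$$G\subseteq F_G+A'-A'\subseteq F_G+\big(W_G\cap[-\tfrac13,\tfrac13]^X\big).\tag{6}$$

The group $\Gamma$ is the product of a torus and a finite group. Hence the increasing finite subgroups $G_n=\{t\in\Gamma:n!\,t=0\}$ have dense union. Pass to a subsequence along which the sets $F_{G_n}$ have constant size and converge, and the subspaces $W_{G_n}$ have constant dimension and converge. With these limits, the right side of (6) is a compact set containing every $G_n$. It therefore contains $\Gamma$.

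Finally, add the affine functions to the limiting subspace. This adds at most $q(X)+1$ dimensions, because linearly independent sets are dissociated. The constant term of an affine function can be reduced modulo $1$ to $[-\frac12,\frac12]$. The lemma follows from (5). ∎

**Lemma 5.2.** *On a $(J,D)$-flat set of $M$ points, Floor-ReLU networks with width $N\ge2$ and depth $L\ge 1$ produce at most $\big(J(2+M/D)^D\big)^{N^{CL}}$ labelings, even with skip connections.*

*Proof.* Allow all skip connections, so that we may assume there are exactly $L$ layers of $N$ neurons. Fix one of the $2^{NL}$ choices of activations, and regard the output as a neuron in layer $L+1$.

Let $a_j$ be the pre-activation of neuron $j$, as a function on $X$. Put $g_j=1_{\{a_j>0\}}$ for a ReLU neuron and $f_j=a_j-\lfloor a_j\rfloor$ for a Floor neuron. Their outputs are $g_ja_j$ and $a_j-f_j$, respectively.

A *chain* is a possibly empty set $p$ of ReLU neurons with at most one in each layer. Write $g_p=\prod_{i\in p}g_i$. Induction over the layers gives
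$$a_j=\sum_pg_p\,\ell_{j,p}+\sum_{i,p}c_{j,i,p}\,g_pf_i,\tag{7}$$
with affine functions $\ell_{j,p}$ and real numbers $c_{j,i,p}$. The first sum runs over chains in layers below $j$. The second runs over Floor neurons $i$ below $j$ and chains in layers strictly between $i$ and $j$.

For a Floor neuron $j$, we reduce (7) modulo $1$. Add the integer-valued function $\lfloor c_{j,i,p}\rfloor g_p(a_i-f_i)$ and expand $a_i$ by (7). This replaces $c_{j,i,p}$ by its fractional part. The only other changes are to the affine terms and to terms of the permitted form involving Floor neurons below $i$. Working downward through the layers, we bring all the coefficients $c_{j,i,p}$ into $[0,1)$.

We then apply flatness to each affine term. It follows that $a_j$ is congruent modulo $1$ to a function
$$b_j=\sum_pg_p\,(t_{j,p}+w_{j,p})+\sum_{i,p}c_{j,i,p}\,g_pf_i,\qquad t_{j,p}\in F,\quad w_{j,p}\in W,\tag{8}$$
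with $|b_j|\le R:=(N+1)^L(NL+2)$. In particular, $f_j=b_j-\lfloor b_j\rfloor$. For ReLU neurons and for the output, put $b_j=a_j$. This also has the form (8), with $t_{j,p}=0$ and no bound on its size.

Fix the vectors $t_{j,p}$, for which there are at most $J^R$ choices. The remaining data in (8) form a vector $\vartheta\in\mathbb R^P$, where $P=R^2D$ after padding.

A *history* of a point assigns a bit to each $g_j$ and an integer in $[-R,R]$ to each $\lfloor b_j\rfloor$ at a Floor neuron. There are at most $(2R+1)^{NL}$ histories. Given a point and a history, (8) defines all $b_j$ and $f_j$ as polynomials in $\vartheta$ of degree at most $L+1$. By induction over the layers, the true history is the only one with $0\le f_j<1$ at all Floor neurons and $g_j=1_{\{b_j>0\}}$ at all ReLU neurons.

The labeling is therefore determined by the signs of at most $M(2R+1)^{NL+1}$ polynomials. Add $P$ dummy polynomials and apply (W). The total number of labelings is at most
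$$2^{NL}J^R\Big(8e(L+1)(2R+1)^{NL+1}(1+M/D)\Big)^{R^2D}.$$
Since $R\le N^{CL}$, this gives the stated bound. ∎

*Proof of Theorem 1.2.* If $X$ is shattered, the two lemmas give
$$M\le N^{CL}D\big(1+\log_2(2+M/D)\big),\qquad D\le C\sqrt{q(X)M}.$$
The first inequality implies $M/D\le N^{CL}$ with a larger $C$. The second then implies $M/q(X)\le N^{CL}$. The same argument applies to every nonempty subset of $X$. ∎

### 5.2 Proofs of the corollaries

*Proof of Corollaries 1.3 and 1.4.* For the upper bound, apply Theorem 1.1 with $\lfloor N/2\rfloor$ in place of $N$ and with the least $L$ such that $\lfloor N/2\rfloor^L\ge\max\{\kappa(X),1/\varepsilon\}$.

Conversely, suppose that width $N$ and depth $L$ suffice, and let $\mu$ be uniform on a nonempty set $T\subseteq X$. Every labeling of $T$ is within Hamming distance $\varepsilon|T|$ of one produced by a network. By Hoeffding's inequality, the networks produce at least $e^{2(1/2-\varepsilon)^2|T|}$ labelings of $T$. By (S), they shatter at least $c_\varepsilon|T|$ of its points, where $c_\varepsilon>0$ depends only on $\varepsilon$. Theorem 1.2 gives $c_\varepsilon|T|\le N^{CL}q(T)$, and hence $\kappa(X)\le N^{CL}/c_\varepsilon$.

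This proves Corollary 1.3. Applying it to all finite subsets and using (P) proves Corollary 1.4. ∎

*Proof of Corollary 1.5.* Let $Y$ attain $\rho_{N^L}(X)$. Apply Theorem 1.1 to the uniform measure on $Y$, choosing the network from $y|_Y$ alone. The points of $Y$ contribute at least $(1-2N^{-L})|Y|$ to the sum. The other points contribute zero in expectation. This proves the first inequality.

For the second, let $k\ge1$, and choose a largest $T\subseteq X$ with $|T|\ge k\,q(T)$, allowing $T=\emptyset$. Since $q$ is subadditive, maximality gives $\kappa(X\setminus T)\le k$. So $X\setminus T$ contributes at most $\rho_k(X)$ to $\mathcal R_{N,L}(X)$.

By Theorem 1.2, a shattered subset of $T$ has at most $\delta|T|$ points, where $\delta=N^{CL}/k$. If $\delta\le1$, then (S) and the standard bound on a maximum of subgaussian variables show that $T$ contributes at most $\sqrt{2\delta\ln(e/\delta)}$. This is at most $N^{-L}$ when $k=N^{C'L}$ for a large absolute constant $C'$. ∎

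### 5.3 Proof of Proposition 2.1

We first show that every network changes its label rarely along progressions of some bounded step.

**Lemma 5.3.** *For all integers $U\ge0$ and $K\ge1$ there is $m=m(U,K)$ with the following property. For each Floor-ReLU network on $\mathbb R$ with $U$ hidden neurons, there is $j\in\{1,\dots,m\}$ such that the label changes at most $2^{U+1}$ times along every progression $x_0,x_0+j,\dots,x_0+Kj$.*

*Proof.* We prove a stronger statement by induction on $U$. There are a bounded step $j$ and a set of at most $2^U$ slope vectors, both independent of $x_0$, with the following property. For each $x_0$, the set $\{0,\dots,K\}$ splits into at most $2^U$ intervals, on each of which the input and the hidden outputs at $x_0+ij$ are affine in $i$ with one of these slope vectors. The output is then affine on each interval, which gives the lemma.

For $U=0$, take $j=1$. For $U\ge1$, order the neurons by layer, put $Q=(K+1)^{2^{U-1}}$, and apply the statement to the first $U-1$ neurons with $QK$ in place of $K$. This gives a step $j$ and at most $2^{U-1}$ possible slopes $\alpha$ for the pre-activation of the last neuron. By Dirichlet's theorem, there is $j'\in\{1,\dots,Q\}$ such that every $j'\alpha$ is within $1/(K+1)$ of an integer.

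Use the step $jj'$. Each progression inherits at most $2^{U-1}$ intervals. On each of them, the last pre-activation is an integer multiple of $i$ plus an affine term that varies by less than $1$. Its floor is therefore affine, with that integer slope, on at most two subintervals. Its ReLU is affine, with slope $0$ or $j'\alpha$, on at most two subintervals. This completes the induction. ∎

*Proof of Proposition 2.1.* We may assume $N\ge2$. An arithmetic progression with $M\ge2$ terms is $(M,2)$-flat: write an affine function in terms of the index, and round its slope to the nearest multiple of $1/M$. By Lemma 5.2, the networks produce at most $M^B$ labelings of it, for an integer $B=B(N,L)$.

Put $U=NL$, $K=2^{U+2}4^B$ and $m=m(U,K)$. For large $n$, choose distinct primes $p_1,\dots,p_m\in[4^n,2\cdot4^n]$. For $j\le m$ and $i\le n$, choose $a_{j,i}$ independently and uniformly from $p_j^{-1}\mathbb Z\cap[0,jK)$. Let
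$$E=\{a_{j,i}\},\qquad E'=\{a_{j,i}+j\}.$$

The integers $p_ja_{j,i}$ are uniform modulo $p_j$. So, with probability at least $1-m(3/4)^n$, there is no $j$ for which a nontrivial $\{0,\pm1\}$-combination of them is divisible by $p_j$. In that case no nontrivial $\{0,\pm1\}$-combination of all the $a_{j,i}$ is an integer. Then $E$ and $E'$ are disjoint and dissociated, and $\kappa(E\cup E')\le2$.

Call a labeling of $p_j^{-1}\mathbb Z\cap[0,j(K+1))$ *slow* if a network produces it and it changes at most $2^{U+1}$ times along each progression of step $j$. A fixed slow labeling separates $a_{j,i}$ from $a_{j,i}+j$ with probability at most $2^{U+1}/K$. Hence the probability that, for some $j$, a slow labeling separates all $n$ of these pairs is at most
$$m\big(2m(K+1)4^n\big)^B\big(2^{U+1}/K\big)^n=m\big(2m(K+1)\big)^B2^{-n}.$$

For large $n$, we can avoid both bad events. By Lemma 5.3, every network is slow for some $j$. Thus no network labels $E$ by $-1$ and $E'$ by $1$. ∎

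## 6 Conclusion

The ability of Floor-ReLU networks to fit arbitrary labels is governed by the additive relations among the data. At any fixed error level in $(0,1/2)$ and any width $N\ge4$, the optimal depth on a set $X$ is of order $1+\log\kappa(X)/\log N$, and a fixed size suffices exactly on Sidon sets. Memorization without any error requires the same arithmetic condition but, by Proposition 2.1, also something more. Characterizing the sets on which it is possible at a fixed size remains open.

## References

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.* 3, 463–482.

Bourgain, J. (1985). Sidon sets and Riesz products. *Ann. Inst. Fourier* 35(1), 137–148.

Cheng, Z., Wang, L.-L. and Wang, Z. (2026). Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628.

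Dirksen, S., Finke, P. and Genzel, M. (2023). Memorization with neural nets: going beyond the worst case. arXiv:2310.00327.

Freund, Y. and Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55, 119–139.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 131–148.

Gowers, W. T., Green, B., Manners, F. and Tao, T. (2025). On a conjecture of Marton. *Ann. of Math.* 201. arXiv:2311.05762.

Hare, K. E. and Ramsey, L. T. (2016). The relationship between ε-Kronecker sets and Sidon sets. *Canad. Math. Bull.* 59, 521–527.

Hare, K. E. and Yang, R. (2019). Sidon sets are proportionally Sidon with small Sidon constants. *Canad. Math. Bull.* 62. arXiv:1808.03128.

Huang, T. and Li, Z. (2025). Provable benefits of sinusoidal activation for modular addition. arXiv:2511.23443.

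Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 235–257. Springer.

Madiman, M. (2008). On the entropy of sums. *IEEE Information Theory Workshop*.

Park, S., Lee, J., Yun, C. and Shin, J. (2021). Provable memorization via deep neural networks using sub-linear parameters. *COLT*. arXiv:2010.13363.

Pisier, G. (1983). Arithmetic characterizations of Sidon sets. *Bull. Amer. Math. Soc.* 8, 87–89.

Shen, Z., Yang, H. and Zhang, S. (2021). Deep network with approximation error being reciprocal of width to power of square root of depth. *Neural Comput.* 33(4). arXiv:2006.12231.

Sontag, E. D. (1992). Feedforward nets for interpolation and classification. *J. Comput. Syst. Sci.* 45, 20–48.

Vardi, G., Yehudai, G. and Shamir, O. (2022). On the optimal memorization power of ReLU neural networks. *ICLR*.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 167–178.

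Yang, X. and Yang, Y. (2026). Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.

Yarotsky, D. (2021). Elementary superexpressive activations. *ICML*. arXiv:2102.10911.
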